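# Sequential design for regression on overlapping dictionaries: the price of model selection

Claude

*Autonomous unpublished manuscript*

**Keywords:** Active Learning, Sequential Designs, Model Selection, Oracle Inequalities, Wavelets, MSC 62K05, 62L05, 62G08.

## Abstract

We study how much a sequential design can help to select a linear model from a dictionary of $p$ functions. With a design fixed in advance, not knowing the best model can multiply the risk by $\log p$. We show that a sequential design needs only a factor of order $\log(J\log p)$, where $J$ is the largest number of functions that are non-zero at one point. This holds for arbitrary dictionaries and signals, with no incoherence condition, and uses two batches of observations. The proof splits every model into nearly orthogonal clusters of small entropy, by means of the Kahn–Kalai theorem. For Schauder, spline and wavelet bases and $n$ observations, the factor falls from $\log n$ to $\log\log n$, and no design does better. For compactly supported orthonormal wavelets, the optimal factor is exactly $(1+o(1))\log\log n$.

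## 1 Introduction

An unknown signal $\eta$ on a probability space $(E,\nu)$ is to be estimated from at most $n$ evaluations

$$y_i=\eta(x_i)+\sigma\zeta_i,\tag{1}$$

where the $\zeta_i$ are independent standard Gaussian variables and $\sigma>0$ is known. Each $x_i$ may depend on the earlier observations and on auxiliary randomization. We are given a dictionary $(\varphi_\lambda)_{\lambda\in\mathcal D}$, and we hope that a few of its elements approximate $\eta$ well. Cohen, Déjean and Gadat [CDG12] proposed, for multi-resolution dictionaries, to choose the design and the model together. They observed a gain in simulations, but proved consistency only for a fixed model. We ask what the best joint choice of design and model can achieve.

For a fixed design, the answer is classical. Compared with an oracle that knows the best subset of $p$ functions, one loses a factor of order $\log p$ [FG94, BM01]. For wavelets on a regular grid, with the loss measured on the grid, the optimal factor is $(2+o(1))\log n$ [DJ94].

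In adaptive sensing, it is known that at most this logarithm can be saved in the worst case [ACD13]. Logarithms are indeed saved when the coefficients of a sparse vector can be measured one at a time, by re-measuring those that look large [HCN11, MN14]. We borrow this idea. However, an evaluation (1) mixes all the functions that are non-zero at $x_i$, and constraints on the measurements can limit the benefit of adaptivity [DMNW16]. In nonparametric regression, faster rates are known for special classes, such as piecewise constant functions [CWN05] or functions whose fine-scale features are signalled at coarser scales [B13]. To our knowledge, no published result improves on $\log p$ for all signals in a general dictionary, or on $\log n$ for all bounded signals in a wavelet basis.

We make two contributions. First, for any dictionary, a sequential design replaces $\log p$ by $\log(J\log p)$, where $J$ measures the overlap of the supports. The functions may be strongly correlated or linearly dependent. Second, we determine the price for multi-resolution bases, where $J$ is a power of $\log n$, with its exact constant in the orthonormal case. Informally, a sequential design pays for not knowing the scale of a feature, but not for not knowing its position.

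Section 2 states the main result. Section 3 gives the geometric theorem behind it, and Section 4 the algorithm. Section 5 treats multi-resolution bases. The proofs are in the appendix.

## 2 Model

### 2.1 Integrated mean square error and ideal risk

Let $\|\cdot\|$ be the norm of $L^2(\nu)$, which contains $\eta$ and the $\varphi_\lambda$. A *model* is a finite set $I\subset\mathcal D$, and $V_I$ is the span of its functions. The *ideal risk* is

$$R_n(\eta)=\inf_I\Big\{\operatorname{dist}(\eta,V_I)^2+\frac{\sigma^2(|I|+1)}{n}\Big\}.$$

For an orthonormal basis in which $\eta$ has coefficients $\theta_\lambda$, this is the benchmark $\sigma^2/n+\sum_\lambda\min(\theta_\lambda^2,\sigma^2/n)$ of [DJ94].

A *procedure* consists of a design rule and an estimator $\hat\eta$. Its *price* over a class of signals is the supremum of $\mathbb E\|\hat\eta-\eta\|^2/R_n(\eta)$. It is *non-sequential* if its design, possibly random, does not depend on the observations.

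### 2.2 The oracle inequality

The *overlap* of the dictionary is

$$J=\max_{x\in E}\#\{\lambda:\varphi_\lambda(x)\neq0\}.$$

For a non-zero dictionary of $p$ functions, put $\ell=\lceil\log_2(4p)\rceil$ and $\Delta=J\ell$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every dictionary and every $n\ge100\,p\log(2p)$, there is a procedure with two batches of observations such that, for all $\eta\in L^2(\nu)$,*

$$\mathbb E\|\hat\eta-\eta\|^2\le C\min_I\Big\{\operatorname{dist}(\eta,V_I)^2+\frac{\sigma^2(|I|+1)}{n}\log\Delta\Big\}.$$

**Remark 1.** The dependence on $J$ cannot be improved. Take $J\ge4$ normalized Walsh functions on $[0,1/2)$ and $p-J$ disjoint indicators in $[1/2,1)$. Let $\eta$ be $\theta$ times one of the Walsh functions, with $\theta^2=\sigma^2\log J/(4n)$. For any sequential design, the Kullback divergence from the zero signal is at most $\frac14\log J$. Fano's inequality then gives a price of at least $(\log J)/64$. So the worst-case price is of order exactly $\log J$ whenever $J\ge\log p$.

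## 3 Nearly orthogonal clusters

Testing the functions one by one does not work in a correlated dictionary, because a combination may be nearly orthogonal to each of its terms. We test groups of functions instead. The next theorem provides groups that suffice for every model and are few enough to be scanned.

Here the $\varphi_\lambda$ are $p$ vectors of $\mathbb R^N$, with Euclidean norm $|\cdot|$. Their supports $Q_\lambda$ have overlap at most $J$. We write $Q_A=\bigcup_{\lambda\in A}Q_\lambda$, and $P_A$ for the orthogonal projection onto $V_A$.

**Theorem 2.** *There are an absolute constant $C_0$ and a family of non-empty subsets of $\mathcal D$, called clusters, with the following properties.*

*(i) For every $\lambda$, the sum of $\Delta^{-C_0|A|}$ over the clusters $A\ni\lambda$ is at most $1$.*

*(ii) Every model $I$ has a partition into clusters $A_1,\dots,A_m$ such that, for all $v_c\in V_{A_c}$,*

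$$\Big|\,\big|\textstyle\sum_cv_c\big|^2-\sum_c|v_c|^2\Big|\le\Delta^{-1/2}\textstyle\sum_c|v_c|^2 .$$

*Moreover, $\sum_cP_{A_c}-P_I$ has operator norm at most $\Delta^{-1/2}$.*

Thus, once one element of a cluster is known, each of the others costs $O(\log\Delta)$ bits to describe, instead of $\log p$.

## 4 The adaptive algorithm

We use penalized least squares twice, in the following form of a result of [BM01].

**Lemma 1.** *Let $Y=f+\xi$, with $\xi$ standard Gaussian in $\mathbb R^N$, and let the weights $w_I\in[0,\infty]$ satisfy $\sum_Ie^{-w_I}\le1$. If $\hat I$ minimizes $|Y-P_IY|^2+17(|I|+w_I)$, then*

$$\mathbb E\big(|P_{\hat I}Y-f|^2+w_{\hat I}\big)\le50\min_I\big(|f-P_If|^2+|I|+w_I\big).$$

### 4.1 The initial design

We start from weighted sampling, as in [CM17]. Let $e_1,\dots,e_D$ be an orthonormal basis of $V_{\mathcal D}$. Put $\omega=\frac12(1+D^{-1}\sum_ke_k^2)$ and $N=\lfloor n/4\rfloor$. Draw $x_1,\dots,x_N$ independently from $\omega\,d\nu$, and set $\|u\|_N^2=N^{-1}\sum_iu(x_i)^2/\omega(x_i)$. Repeat the draw, which needs no observation, until

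$$\|v\|^2\le2\|v\|_N^2\qquad\text{for all }v\in V_{\mathcal D}.\tag{2}$$

We identify a function $u$ with the vector of coordinates $u(x_i)/(\sigma\sqrt{2\omega(x_i)})$, and let $f$ be the vector of $\eta$. By (2), this identification is injective on $V_{\mathcal D}$. A rescaled observation has variance at most $1$, and we add independent noise to make it equal to $1$. A *sweep* evaluates each $x_i$ once and returns $f$ plus a standard Gaussian vector. The clusters are those of Theorem 2 for the vectors of the $\varphi_\lambda$.

### 4.2 Design and model selection steps

Put $\kappa=16(C_0+4)$.

1. **Pilot.** Apply Lemma 1 to a first sweep, with $w_I=1+|I|\log(2p)$. Call the selected model $I_0$ and the estimate $g$. Subtract $g$ from all later observations, whose mean becomes $h=f-g$.

2. **Screening.** A second sweep gives $Y^1=h+\xi^1$. A cluster $A$ is *suspect* if $|P_AY^1|^2>\kappa|A|\log\Delta$. Choose a smallest set $\Sigma_1\subset\mathcal D$ such that the supports of the suspect clusters disjoint from $\Sigma_1$ cover at most $N/\Delta$ points. These clusters are *pending*.

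3. **Design step.** Evaluate $\Delta$ more times each point covered by a pending cluster. On these points, the averages are $Y^2=h+\Delta^{-1/2}\xi^2$. A pending cluster is *confirmed* if $|P_AY^2|^2>\kappa|A|\log\Delta$. Choose a smallest set $\Sigma_2$ meeting all confirmed clusters, and put $\Sigma=\Sigma_1\cup\Sigma_2$.

4. **Model selection step.** Define a sub-probability $\pi$ on models as follows. Choose $s\in\{0,\dots,|\Sigma|\}$ with probability $2^{-s-1}$, and then a uniform $s$-subset of $\Sigma$. For each of its elements, choose a cluster $A$ containing it with probability $\Delta^{-C_0|A|}$. Take the union of these clusters. Apply Lemma 1 to a third sweep with $w_I=-\log\pi(I)$, and add $g$ to the result.

The three sweeps form the first batch, and Step 3 is the second. At most $4N\le n$ evaluations are used.

## 5 Multi-resolution bases

Let $E=[0,1)^d$ with Lebesgue measure, and let $\mathcal B_M=\{\eta:|\eta|\le M\}$. The parameters $d$, $M>0$ and $\sigma$ are fixed as $n\to\infty$.

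### 5.1 Lower bounds

Fix a bounded Riemann integrable function $\psi$ that vanishes outside $E$, with $\|\psi\|=1$. For a half-open dyadic cube $Q$, let $\psi_Q$ be its normalized dilate and translate to $Q$. We assume:

**(H)** The dictionary contains a non-zero multiple of $\psi_Q$ whenever $|Q|\ge n^{-1/2}$.

The Haar, Schauder, dyadic B-spline and Daubechies families satisfy (H), as do their tensor products. One takes for $\psi$ an interior element supported in $E$.

**Theorem 3.** *Under (H), every procedure has price at least $(1-o(1))\log\log n$ over $\mathcal B_M$. Every non-sequential procedure has price at least $c\log n$, for some $c>0$ and all large $n$.*

In any of the families above, keep the functions whose support has volume at least $(\log n)^{d+1}/n$. Then $p=O(n/\log^2n)$ and $J=O(\log^dn)$. The pilot step alone has price $O(\log n)$, so Theorems 1 and 3 give the following.

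**Corollary 1.** *For these dictionaries, the optimal price over $L^2$ is of order $\log\log n$ with sequential designs, and of order $\log n$ without them.*

### 5.2 The exact constant for orthonormal wavelets

We now take a complete basis, with no truncation.

**(W)** The $\varphi_\lambda$ form an orthonormal basis of $L^2(E)$, divided into levels $\mathcal D_r$, $r\ge0$. For some integer $B$, we have $|\mathcal D_r|\le B2^{rd}$. For $\lambda\in\mathcal D_r$, we have $\varphi_\lambda^2\le B2^{rd}$, and $\varphi_\lambda$ vanishes outside a cube $Q_\lambda$ (modulo $1$) of side at most $B2^{-r}$. Each level splits into $B$ classes within which the cubes are disjoint.

The usual isotropic Haar and Daubechies bases satisfy (W) and (H).

**Theorem 4.** *Under (W), there is a thresholding procedure with three batches such that, uniformly over $\eta\in\mathcal B_M$,*

$$\mathbb E\|\hat\eta-\eta\|^2\le(1+o(1))\log\log n\,\Big(\frac{\sigma^2}n+\sum_\lambda\min\big(\theta_\lambda^2,\tfrac{\sigma^2}n\big)\Big).$$

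*Under (H), the factor $\log\log n$ is optimal, including its constant.*

## 6 Conclusion

When the design is sequential, the cost of model selection depends on the size of the dictionary only through $\log\log p$. The rest is due to the overlap of the supports. For multi-resolution bases, the resulting price $\log\log n$ is optimal.

Some questions remain open. We do not know whether the term $\log\log p$ is needed when $J$ is much smaller than $\log p$, nor the exact constant for the Schauder basis. Theorem 1 gives no gain for bases without compact support, such as Meyer's. Finally, the procedure of Theorem 4 is easy to compute, but we do not claim that the one of Theorem 1 runs in polynomial time.

## 7 Appendix

The constants $c,C>0$ may change from line to line. They are absolute in Sections 7.1–7.3. Auxiliary notation is local to each subsection.

### 7.1 Tools

**Matrix Chernoff bounds** [T12, Theorem 1.1]. Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$.

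- If $\|\mathbb ES\|\le t/6$, then $\mathbb P(\|S\|\ge t)\le D\,2^{-t/R}$.
- If $\mathbb ES=\mathrm{Id}$, then $\mathbb P(\lambda_{\min}(S)\le\frac12)\le D\,e^{-1/(8R)}$.

**The Kahn–Kalai theorem** [PP24, Theorem 1.1]. There is an absolute $K\ge1$ with the following property. Let $\mathcal F$ be an increasing family of subsets of a set with at most $p$ elements. Suppose that a $q$-random subset, which contains each element independently with probability $q$, belongs to $\mathcal F$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that each member of $\mathcal F$ contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}(q/(K\ell))^{|G|}\le1/2$.

**Proof of Lemma 1.** Write $\hat f=P_{\hat I}Y$ and $f_I=P_If$. The definition of $\hat I$ gives

$$|\hat f-f|^2+17(|\hat I|+w_{\hat I})\le|f_I-f|^2+17(|I|+w_I)+2\langle\xi,\hat f-f_I\rangle .$$

The last term is at most $4|P_{I\cup\hat I}\xi|^2+\frac12|\hat f-f|^2+\frac12|f_I-f|^2$. Since

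$$\mathbb E\exp(|P_A\xi|^2/4)\le2^{|A|/2},\tag{3}$$

the variable $Z=\max_{A}\big(\frac14|P_{I\cup A}\xi|^2-\frac12(|I|+|A|)-w_A\big)$ satisfies $\mathbb Ee^Z\le1$, and hence $\mathbb EZ\le0$. Substitute $4|P_{I\cup\hat I}\xi|^2\le16Z+8(|I|+|\hat I|)+16w_{\hat I}$ and take expectations. □

### 7.2 Construction of the clusters

Put $a=1/(16\Delta^2)$. Say that $A\subset I$ is *$t$-closed in $I$* if

$$|v\mathbf 1_{Q_{I\setminus A}}|^2\le t|v|^2\qquad\text{for all }v\in V_A .$$

If $A'$ is $t'$-closed in $A$ and $A$ is $t$-closed in $I$, then $A'$ is $(t+t')$-closed in $I$.

**Lemma 2.** *For each $\lambda$ there is a probability $\pi_\lambda$ on the non-empty subsets of $\mathcal D$ with the following property. Every $I\ni\lambda$ contains a set $A\ni\lambda$ that is $a$-closed in $I$ and satisfies $\pi_\lambda(A)\ge\Delta^{-C|A|}$.*

**Proof.** For a set $A$ and $\mu\in\mathcal D$, let $M_\mu^A=P_A\mathbf 1_{Q_\mu}P_A$, where the indicator acts by multiplication. Then $\sum_\mu M^A_\mu\preceq JP_A$. Define

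$$H(A)=\{\mu:\operatorname{Tr}M_\mu^A>a/\ell\}.$$

This set increases with $A$, because $\operatorname{Tr}M^A_\mu=\operatorname{Tr}(P_A\mathbf 1_{Q_\mu})$. Also, $|H(A)|\le\Delta|A|/a$.

Let $\mathcal F(A)$ be the increasing family of sets $F\subset\mathcal D\setminus(A\cup H(A))$ with $\|\sum_{\mu\in F}M_\mu^A\|>a$. Take $q=a/(6J)$. By the first matrix Chernoff bound on $V_A$, with $R=a/\ell$, a $q$-random set belongs to $\mathcal F(A)$ with probability at most $p2^{-\ell}\le1/4$. Put $z=a/(6K\Delta)$. The Kahn–Kalai theorem gives a family $\mathcal G(A)$ of sets disjoint from $A$ such that every member of $\mathcal F(A)$ contains one of them, and

$$\sum_{G\in\mathcal G(A)}z^{|G|}\le\tfrac12 .$$

In particular, these sets are non-empty.

Draw a $z$-random set $W\subset\mathcal D$. Starting from $A=\{\lambda\}$, repeat the following:

- If $W\cap H(A)\not\subset A$, add $W\cap H(A)$ to $A$.
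- Otherwise, add $G\in\mathcal G(A)$ with probability $z^{|G|}$, or stop with the remaining probability.

Let $\pi_\lambda$ be the law of the final set.

Given $I\ni\lambda$, consider a deterministic run with $I$ in place of $W$. In the second case, stop if $A$ is $a$-closed in $I$. If it is not, some $v\in V_A$ satisfies

$$a|v|^2<|v\mathbf 1_{Q_{I\setminus A}}|^2\le\sum_{\mu\in I\setminus A}\langle v,M_\mu^Av\rangle .$$

Since $I\setminus A$ is disjoint from $H(A)$, it belongs to $\mathcal F(A)$. We then add a set $G\in\mathcal G(A)$ contained in $I\setminus A$.

This run ends at a set $A$ that is $a$-closed in $I$, with $I\cap H(A)\subset A$. By the monotonicity of $H$, the random run reproduces it if $W\cap H(A)=I\cap H(A)$ and the same choices are made. The chosen sets $G$ are disjoint subsets of $A$. Hence

$$\pi_\lambda(A)\ge z^{|A|}(1-z)^{|H(A)|}\cdot z^{|A|}\cdot\tfrac12\ge\tfrac12(z^2/e)^{|A|}.$$

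As $z=1/(96K\Delta^3)$ and $\Delta\ge2$, the lemma follows. □

We need sets that are cheap to describe from each of their elements. Starting from $\lambda$, draw a set from $\pi_\lambda$ and a uniform element $\mu_1$ of it. Then draw a set from $\pi_{\mu_1}$ and a uniform element $\mu_2$ of it. Finally, draw a set from $\pi_{\mu_2}$, and call its law $\tilde\pi_\lambda$.

With $C$ as in Lemma 2, put $C_0=6C+4$. A *cluster* is a non-empty set $A$ such that $\tilde\pi_\lambda(A)\ge\Delta^{-C_0|A|}$ for all $\lambda\in A$. Property (i) is then immediate.

**Lemma 3.** *Every non-empty $I$ contains a cluster that is $\ell a$-closed in $I$.*

**Proof.** Start with $F=I$. For $\mu\in F$, let $F(\mu)\subset F$ be the set given by Lemma 2 for $\mu$ and $F$. If $|F(\mu)|\le|F|/2$ for some $\mu$, replace $F$ by $F(\mu)$. After at most $\log_2p$ replacements, $|F(\mu)|>|F|/2$ for all $\mu\in F$.

By double counting, some $\mu_2\in F$ belongs to $F(\mu_1)$ for more than half of the $\mu_1\in F$. For every $\lambda\in F$, the set $F(\lambda)$ contains such a $\mu_1$. Therefore $A=F(\mu_2)$ satisfies

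$$\tilde\pi_\lambda(A)\ge|F|^{-2}\Delta^{-3C|F|}\ge\Delta^{-C_0|A|}.$$

So $A$ is a cluster. By transitivity, it is $(1+\log_2p)a$-closed in $I$. □

**Proof of Theorem 2.** Apply Lemma 3 to $I$ to obtain $A_1$, then to $I\setminus A_1$ to obtain $A_2$, and so on. Let $v_c\in V_{A_c}$ with $\sum_c|v_c|^2=1$. Write $v_c=v_c'+v_c''$, where $v''_c$ is the restriction of $v_c$ to the supports of the later clusters. Then $|v_c''|^2\le\ell a|v_c|^2$.

The $v_c'$ have disjoint supports, so $1-\ell a\le|\sum_cv_c'|^2\le1$. At most $J$ of the $v_c''$ are non-zero at any coordinate, so $|\sum_cv_c''|^2\le\Delta a$. Hence

$$\Big|\,\big|\textstyle\sum_cv_c\big|^2-1\Big|\le\ell a+2\sqrt{\Delta a}+\Delta a\le\Delta^{-1/2}.$$

The map $S:(v_c)\mapsto\sum_cv_c$ has range $V_I$ and satisfies $\|S^*S-\mathrm{Id}\|\le\Delta^{-1/2}$. Since $SS^*=\sum_cP_{A_c}$, the last assertion follows. □

### 7.3 Analysis of the adaptive algorithm

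**Proof of Theorem 1.** We first condition on the initial design. Fix a model $I$, and put $b=|f-P_If|$ and $T=b^2+(|I|+1)\log\Delta$. We show that the output $\hat f$ satisfies $\mathbb E|\hat f-f|^2\le CT$.

*The pilot.* Put $I'=I\cup I_0$. Lemma 1 gives

$$\mathbb E\big(|h|^2+|I_0|\log(2p)\big)\le C\big(b^2+(|I|+1)\log(2p)\big).$$

Since $\log(2p)\le\ell$ and $\log\Delta\le C\log(2p)$, we obtain

$$\mathbb E\big(|h|^2/\ell+|I'|\log\Delta\big)\le CT .\tag{4}$$

Now condition also on the first sweep. Extend $\xi^2$ to a standard Gaussian vector of $\mathbb R^N$, independent of $\xi^1$.

*The set $\Sigma$ is small.* Call a cluster *strong* if $|P_Ah|^2>|A|$. Let $\Sigma^*$ be the union of a maximal family of disjoint strong clusters. It meets every strong cluster. Summing over the family gives

$$|\Sigma^*|\le\sum_A|P_Ah|^2\le\sum_A|h\mathbf 1_{Q_A}|^2\le J|h|^2 .$$

A suspect cluster that is not strong has $|P_A\xi^1|^2>\frac\kappa4|A|\log\Delta$. By (3), this has probability at most $\Delta^{-(C_0+3)|A|}$. By (i), a given point is covered by such a cluster with probability at most $J\Delta^{-3}\le\Delta^{-2}$. So these clusters cover at most $N/\Delta$ points, except with probability $1/\Delta$.

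Similarly, a cluster that is not strong is confirmed with probability at most $\Delta^{-(C_0+3\Delta)|A|}$. By (i), the sum of these probabilities is at most $p\Delta^{-3\Delta}\le1/\Delta$.

Hence there is an event $\Omega$ of probability at least $1-2/\Delta$ on which $\Sigma^*$ is an admissible choice in Steps 2 and 3. On $\Omega$,

$$|\Sigma|\le2J|h|^2.\tag{5}$$

*A good model is available.* Partition $I'$ into clusters $A_c$ by Theorem 2. The partition does not depend on $\xi^1$ or $\xi^2$. Let $\mathcal C$ index the clusters that meet $\Sigma$, and let $I^*$ be their union.

If $c\notin\mathcal C$, then either $A_c$ is not suspect, or it is pending and not confirmed. In both cases,

$$|P_{A_c}h|^2\le2\kappa|A_c|\log\Delta+2|P_{A_c}\xi^1|^2+2|P_{A_c}\xi^2|^2 .$$

Since $g\in V_{I'}$, we have $|h-P_{I'}h|\le b$. Property (ii) then gives

$$|h-P_{I^*}h|\le\Big|h-\sum_{c\in\mathcal C}P_{A_c}h\Big|\le b+\Delta^{-1/2}|h|+\Big(2\sum_{c\notin\mathcal C}|P_{A_c}h|^2\Big)^{1/2}.$$

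Therefore

$$\mathbb E|h-P_{I^*}h|^2\le C\big(b^2+|h|^2/\Delta+|I'|\log\Delta\big).\tag{6}$$

Let $s=|\mathcal C|\le|I'|$, and pick one element of $\Sigma$ in each of these clusters. This shows that

$$w_{I^*}\le(s+1)\log2+\log\binom{|\Sigma|}{s}+C_0|I'|\log\Delta .$$

We have $\binom{|\Sigma|}s\le\Delta^se^{|\Sigma|/\Delta}$. So, on $\Omega$, (5) gives

$$|I^*|+w_{I^*}\le C(|I'|+1)\log\Delta+2|h|^2/\ell.\tag{7}$$

The third sweep is independent of the weights. Apply Lemma 1, comparing with $I^*$ on $\Omega$ and with the empty model outside $\Omega$. The latter case contributes at most $100(|h|^2+1)/\Delta$. Combining (4), (6) and (7) yields $\mathbb E|\hat f-f|^2\le CT$.

*Return to $L^2(\nu)$.* We have $N\ge16D\log(2D)$. The second matrix Chernoff bound, with $R=2D/N$, shows that a draw satisfies (2) with probability at least $1/2$. Hence the accepted design satisfies $\mathbb E\|u\|_N^2\le2\|u\|^2$ for every fixed $u$.

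Let $\eta_I$ be the $L^2(\nu)$ projection of $\eta$ onto $V_I$. The squared norm of the vector of $u$ is $N\|u\|_N^2/(2\sigma^2)$, so

$$\mathbb E\|\hat\eta-\eta\|_N^2\le C\big(\|\eta-\eta_I\|^2+\sigma^2(|I|+1)N^{-1}\log\Delta\big).$$

Finally, (2) gives $\|\hat\eta-\eta\|\le\|\eta-\eta_I\|+\sqrt2\,(\|\hat\eta-\eta\|_N+\|\eta-\eta_I\|_N)$. □

### 7.4 Lower bounds

From now on we rescale so that $\sigma=1$, and we write $L=\log\log n$.

**Lemma 4.** *Let $0<\delta<1$, and let $h_1,\dots,h_w$ have disjoint supports. Consider a sequential experiment of bounded length, possibly stopped early, in which $\sum_ih_k(x_i)^2\le2(1-\delta)\log w$ always holds for every $k$. Then, for any $\eta_0$, the total variation distance between the law under $\eta_0$ and the average of the laws under $\eta_0+h_k$ tends to $0$ as $w\to\infty$, at a rate depending only on $\delta$.*

**Proof.** Under $\eta_0$, the likelihood ratios $Z_k$ are martingales. With $q=1+\delta$, the Gaussian exponential martingale gives

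$$\mathbb EZ_k^q\le e^{q(q-1)(1-\delta)\log w}=w^{\delta-\delta^3}.$$

At each step at most one $Z_k$ moves, so the quadratic variation of $\sum_kZ_k$ is $\sum_k[Z_k]$. We use Burkholder's inequality [B66], which states that $\mathbb E|X|^q$ and $\mathbb E[X]^{q/2}$ are comparable for a martingale $X$ started at $0$ and $q>1$. As $q\le2$,

$$\mathbb E\Big|\sum_k(Z_k-1)\Big|^q\le C_\delta\sum_k\mathbb E[Z_k]^{q/2}\le C_\delta'\,w^{1+\delta-\delta^3}.$$

Divide by $w^q$. □

**Proof of Theorem 3, non-sequential case.** Take the finest dyadic partition into $w\le\sqrt n$ cubes, and put $\theta^2=c\log n/n$. Let $\eta=0$ with probability $1/2$, and otherwise let $\eta=\theta\psi_Q$ with $Q$ uniform. For large $n$, these signals belong to $\mathcal B_M$, and $R_n\le2/n$.

Given the design, at least half of the cubes contain at most $2n/w$ points. For these cubes, $\theta^2\sum_i\psi_Q(x_i)^2\le2c\|\psi\|_\infty^2\log n\le\log(w/2)$ if $c$ is small. By Lemma 4 with $\delta=1/2$, the event $\{\|\hat\eta\|\ge\theta/2\}$ has the same probability, up to $o(1)$, under $0$ and under the mixture over these cubes. The Bayes risk is therefore at least $(1-o(1))\theta^2/16$. □

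**Proof of Theorem 3, sequential case.** Fix $0<\delta<1/2$. Choose $m$ such that the upper Riemann sum of $\psi^2$ on the cubes of level $m$ is at most $1+\delta$. Define the design density

$$t(Q)=\frac{\#\{i:x_i\in Q\}}{n|Q|},$$

and let $t^+(Q)$ be the maximum of $t$ over the subcubes of $Q$ that are $m$ levels finer. Then

$$t(Q)\le t^+(Q),\qquad\sum_i\psi_Q(x_i)^2\le(1+\delta)\,n\,t^+(Q).\tag{8}$$

*The prior.* Put $r_0=\lfloor(\log_2n)/(4d)\rfloor$, $s=\lceil L\rceil$, $w=\lfloor r_0/s^2\rfloor$ and $r_a=r_0+aws$. Note that $\log w\sim L$. Call the $K=2^{r_0d}$ cubes of level $r_0$ *blocks*. For a point $x$ and integers $0\le a<s$ and $0\le k<w$, let $Q_k=Q_k(x,a)$ be the cube of level $r_a+ks$ containing $x$. Its volume is at least $n^{-1/2}$.

Independently, each block $b$ is left empty with probability $1-\rho$, where $\rho=1/L$. Otherwise, draw $x\in b$, $a$ and $k$ uniformly, and $u$ with density $u/2$ on $[0,2]$. Place in $b$ the signal $\theta\psi_{Q_k}$, where

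$$\theta^2=\frac{2\log w}{n\max(u,\delta)} .$$

For large $n$, the resulting signal belongs to $\mathcal B_M$. The prior mean of $R_n$ is at most $(\rho K+1)/n\sim\rho K/n$. It is thus enough to show that the Bayes risk $\mathcal R$ satisfies

$$\mathcal R\ge(1-O(\delta)-o(1))\,\rho K\log w/n.\tag{9}$$

We may assume that $\mathcal R\le\rho K\log w/n$.

Let $\mathbb P_b$ be the law given that $b$ is empty, and let $A_b=\{\int_b\hat\eta^2\ge\delta^2\log w/n\}$. The loss on empty blocks and the budget of $n$ points give, respectively,

$$\frac1K\sum_b\mathbb P_b(A_b)\le\frac{\rho}{\delta^2(1-\rho)}=o(1),\qquad\frac1K\sum_b\mathbb E_b\,t(b)\le\frac1{1-\rho}.\tag{10}$$

*A signal is missed unless the design is dense around it.* Fix $b,x,a$ and $u\ge\delta$. Put $T=\max_kt^+(Q_k)$ and $G=\{T\le(1-2\delta)u\}$. Condition on the other blocks, and stop the experiment just before the first design point that would violate $G$. The event $G\setminus A_b$ is determined by the stopped experiment.

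For $k<w-1$, replace $\theta\psi_{Q_k}$ by its restriction to $Q_k\setminus Q_{k+1}$. Since $t(Q_{k+1})\le2$, the Kullback divergence between the two stopped experiments is at most $n\theta^2\|\psi\|_\infty^22^{-sd}=o(1)$. The modified signals have disjoint supports, and by (8) they satisfy the hypothesis of Lemma 4. Averaged over $k$, the probability of $A_b^c$ is therefore at least

$$\mathbb P_b(G)-\mathbb P_b(A_b)-o(1),$$

uniformly in $b,x,a,u$.

On $A_b^c$, the loss in $b$ is at least $(1-\delta)^2\theta^2$. Let $\bar{\mathbb P}$ be $\mathbb P_b$ with $b,x,a$ drawn uniformly. Integrating over $u$ and using (10), we get

$$\frac{n\mathcal R}{\rho K\log w}\ge(1-\delta)^2\int_\delta^2\bar{\mathbb P}\big(T\le(1-2\delta)u\big)\,du-o(1)\ge(1-\delta)^2\Big(2-\delta-\frac{\bar{\mathbb E}\min(T,2)}{1-2\delta}\Big)-o(1).$$

So (9) follows if we show that $\bar{\mathbb E}\min(T,2)\le1+\delta+o(1)$.

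*The design cannot be dense around most signals.* Fix the design and the block $b$, and let $x$ be uniform in $b$. The densities $t_r$ of the level-$r$ cubes containing $x$, for $r\ge r_0$, form a non-negative martingale. It starts at $t(b)$ and satisfies $t_{r+1}\le2^dt_r$. Let

$$O_a=\Big\{x:\max_{r_a\le r\le r_{a+1}}t_r>t_{r_a}+\delta\Big\}.$$

The martingale exceeds $\sqrt s$ with probability at most $t(b)/\sqrt s$. If $t(b)\le\sqrt s$, the martingale stopped at that time has second moment at most $2^d\sqrt s\,t(b)$. Kolmogorov's inequality and the orthogonality of increments give

$$\frac1s\sum_{a<s}\mathbb P(O_a)\le\frac{1+2^d\delta^{-2}}{\sqrt s}\,t(b).$$

This bound is trivial if $t(b)>\sqrt s$.

Take $n$ large enough that $s\ge m$. If $T>t_{r_a}+\delta$, then some $Q_k$ has a subcube, $m$ levels finer, that is contained in $O_a$. By the dyadic maximal inequality, the set of such $x$ has probability at most $2^{md}\mathbb P(O_a)$. The average of $\min(T,2)$ over $x$ and $a$ is thus at most $\delta+(1+o(1))\,t(b)$. The second inequality of (10) concludes the proof. □

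### 7.5 The sharp upper bound

**Proof of Theorem 4.** Fix $0<\delta<1$. Constants may now depend on $\delta,M,B,d$, and $n$ is large. We construct a procedure with at most $(1+4\delta)n$ evaluations and price at most $(1+3\delta)(1-\delta)^{-2}L+C$. Rescaling $n$ and letting $\delta\to0$ slowly then gives the theorem. Optimality is Theorem 3.

*Estimates of the coefficients.* Evaluate $\eta$ on a Poisson process of intensity $nt(x)$, with $t\ge t_\lambda>0$ on $Q_\lambda$. Given a function $g$ with $|g|\le M$, put

$$Z_\lambda=\langle g,\varphi_\lambda\rangle+\sum_{x_i\in Q_\lambda}\frac{\varphi_\lambda(x_i)(y_i-g(x_i))}{n\,t(x_i)},\qquad v_\lambda=1+\int\varphi_\lambda^2(\eta-g)^2\le C .$$

Estimates with disjoint cubes are independent. By Campbell's formula, $Z_\lambda$ has mean $\theta_\lambda$ and variance at most $v_\lambda/(nt_\lambda)$. For $|u|\le2M$ and $k\ge2$, we have $\mathbb E|u+\zeta|^k\le\frac{k!}2C^{k-2}(1+u^2)$. The same formula then gives Bernstein's inequality:

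$$\mathbb P(|Z_\lambda-\theta_\lambda|\ge y)\le2\exp\Big(-\frac{nt_\lambda y^2}{2(v_\lambda+C\|\varphi_\lambda\|_\infty y)}\Big).\tag{11}$$

We also use that $\theta_\lambda^2\le C2^{-rd}$ for $\lambda\in\mathcal D_r$.

*Pilot.* Call a level *ordinary* if $2^{rd}\le n/\log n$. On a first sample with $t=\delta$ and $g=0$, hard-threshold the ordinary coefficients at $C'\sqrt{\log n/n}$, and set the others to zero.

The omitted coefficients satisfy $\theta_\lambda^2\le C\log n/n$. An ordinary coefficient above half the threshold has risk at most $C\log n/n$. One below it has risk at most $\theta_\lambda^2+n^{-2}$ by (11), if $C'$ is large. Clipping the result to $[-M,M]$ gives a function $g$ with

$$\mathbb E\|g-\eta\|^2\le CR_n\log n.$$

We use this $g$ in all later samples.

Call $\lambda$ *null* if $n\theta_\lambda^2\le1$ and, when its level is ordinary, also $v_\lambda\le1+\delta$. The sum of $\varphi_\lambda^2$ over the ordinary levels is at most $Cn/\log n$. Therefore

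$$\mathbb E\,\#\{\lambda\text{ not null}\}\le CnR_n.\tag{12}$$

*Selection.* The $O(1)$ functions in the levels with $B2^{-r}>\delta/2$ are put in the model $\hat I$. The levels with $2^{rd}>n$ are discarded. The other functions undergo up to three tests, on fresh samples.

1. Use $t(x)=\delta+2\{x^{(1)}+U\}$, where $U$ is uniform on $[0,1]$, $x^{(1)}$ is the first coordinate and $\{\cdot\}$ is the fractional part. Let $t_\lambda=\inf_{Q_\lambda}t$. The index $\lambda$ survives if $|Z_\lambda|>\tau_\lambda$, where $\tau_\lambda^2=2(1+3\delta)L/(nt_\lambda)$.
2. Use $t=L^2$ on the cubes of the indices still being tested, and $t=0$ elsewhere. The threshold is $2/\sqrt n$.
3. Do the same with $t=\log^2n$.

By (11), a null index of level $r$ survives test $k$ with conditional probability at most $p_{k,r}$, where

$$p_{1,r}=\begin{cases}(\log n)^{-1-\delta}&r\text{ ordinary},\\ L^{-4}&\text{otherwise},\end{cases}\qquad p_{2,r}=(\log n)^{-4},\qquad p_{3,r}=n^{-2}.$$

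Indeed, in test 1 the exponent in (11) is at least $(1-o(1))\frac{1+3\delta}{1+\delta}L$ at ordinary levels, and at least $c\sqrt L$ at the others. In tests 2 and 3 it is at least $cL^2$ and $c\log^2n$.

Put $m_{k,r}=B2^{rd}p_{k,r}$. If more than $12Bm_{k,r}$ indices of level $r$ survive test $k\in\{1,2\}$, put them all in $\hat I$ and *close* that level to further tests. The survivors of test 3 also go into $\hat I$. Finally, let $\hat\eta=\sum_{\lambda\in\hat I}Z_\lambda\varphi_\lambda$, computed on an independent sample with $t=\delta$. Then

$$\mathbb E\|\hat\eta-\eta\|^2\le\sum_\lambda\theta_\lambda^2\,\mathbb P(\lambda\notin\hat I)+C\,\mathbb E|\hat I|/n.\tag{13}$$

Only tests 2 and 3 use adaptive design points, so there are three batches.

*Budget.* The region sampled in test $k+1$ has volume at most $C\sum_rp_{k,r}$. There are $O(\log n)$ ordinary levels and $O(L)$ other tested levels. So tests 2 and 3 have total intensity $o(n)$, and the number of evaluations is dominated by a Poisson variable of mean $(1+3\delta+o(1))n$. If it would exceed $(1+4\delta)n$, we stop and return $0$. This adds at most $M^2e^{-cn}$ to the risk.

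*Size of the model.* Fix a level and a test $k\le2$. Write $m=m_{k,r}$, and let $X$ be the number of null survivors. Given the past, $X$ is the total of $B$ sums of independent Bernoulli variables, and $\mathbb EX\le m$. By convexity, $\mathbb Ee^{X/B}\le e^{2m}$. Since $X\mathbf 1_{X>6Bm}\le2Be^{X/B-3m}$, we obtain

$$\mathbb E\,X\mathbf 1_{X>6Bm}\le\min(m,2Be^{-m}).$$

These bounds have a bounded sum over $k$ and $r$, because the $m_{k,r}$ lie in three geometric progressions.

A level closed at this test contributes to $|\hat I|$ at most twice its number of non-null indices, plus $2X\mathbf 1_{X>6Bm}$. The expected number of null survivors of test 3 is $O(1/n)$. With (12), this gives $\mathbb E|\hat I|\le CnR_n$.

*Missed coefficients.* A tested cube has side at most $\delta/2$. So $\mathbb P(t_\lambda\le u)\le\delta/2+(u-\delta)/2=u/2$ for $u\ge\delta$, while this probability is zero for $u<\delta$.

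If $\lambda$ fails test 1, then either $\tau_\lambda\ge(1-\delta)|\theta_\lambda|$ or $|Z_\lambda-\theta_\lambda|>\delta|\theta_\lambda|$. The bound on $t_\lambda$ and Chebyshev's inequality give

$$\theta_\lambda^2\,\mathbb P(\lambda\text{ fails test 1})\le\frac{(1+3\delta)L}{(1-\delta)^2n}+\frac Cn .$$

For tests 2 and 3, the same quantity is at most $C/n$. This is trivial if $|\theta_\lambda|\le4/\sqrt n$, and follows from Chebyshev's inequality otherwise. The discarded coefficients also satisfy $\theta_\lambda^2\le C/n$. Hence, for every $\lambda$,

$$\theta_\lambda^2\,\mathbb P(\lambda\notin\hat I)\le\Big(\frac{(1+3\delta)L}{(1-\delta)^2}+C\Big)\min(\theta_\lambda^2,1/n).$$

Inserting this bound and the bound on $\mathbb E|\hat I|$ in (13) completes the proof. □
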